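# Exact Decomposed Learning without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-margin training of a structured predictor ordinarily requires inference over all outputs. Decomposed Learning (DecL; Samdani & Roth, 2012) inspects only outputs near the gold label, but its equivalence to global training was established only for separable data. We remove this assumption. We keep the margin constraints of DecL, replace its single slack variable per example by local slack functions, and give conditions under which the resulting convex program has exactly the solutions of the soft-margin Structural SVM. On separable data the earlier guarantees are recovered. For pairwise Markov networks, the earlier decomposition need only be merged across edges whose two endpoints both take part in margin violations. In a random model with $d$ weights, $m$ examples, $n$ variables and a small constant training loss per variable, sets of size $O(d+\log mn)$ then suffice, whereas the original DecL needs size $\Omega(n)$. Lower bounds show that the merging is necessary.

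## 1. Introduction

Many prediction tasks require labeling a collection of variables that depend on one another. The standard max-margin methods for these tasks (Taskar et al., 2003; Tsochantaridis et al., 2004) compare each gold output with every other output. This approach, global learning (GL), is NP-hard for expressive models.

Samdani & Roth (2012) proposed Decomposed Learning (DecL), which compares the gold output only with outputs that differ from it inside one set of a decomposition. They gave a general condition for DecL to be equivalent to GL, and an explicit decomposition meeting it for pairwise Markov networks (PMNs). Both theorems assume that some weight vector satisfies every margin constraint, so one noisy label can void them. The difficulty is real. GL pays for all the violations in an example together, while DecL pays only for the worst local one.

We present DecL with local slack (DecL-LS), which uses the same neighborhoods but lets separate violations add up. We extend both exactness theorems to non-separable data and to any regularization strength (Theorems 1 and 2). The decomposition has to cover the connected clusters of violations, and the number of clusters is irrelevant. For random inputs we prove that the clusters are small even when a constant fraction of the variables is violated (Theorem 3). We also show that the new hypotheses cannot be discarded (Theorem 4).

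Other work on learning with limited inference falls broadly into two groups. The first restricts the competing outputs. Pseudo-max (Sontag et al., 2010) is consistent in the limit of large samples. Bodur et al. (2022) characterize the restricted sets that preserve the feasible region of an inverse integer program, which corresponds to the separable case. Vivier-Ardisson et al. (2026) use local re-optimization as a sampler, approaching global likelihood training as the number of steps grows. The second group relaxes inference (Kulesza & Pereira, 2008; Finley & Joachims, 2008; Meshi et al., 2010), and Meshi et al. (2016) bound the resulting integrality gap by the training objective. We instead seek the exact soft-margin solution on a finite sample.

Several of our ingredients have precedents. Sarawagi & Gupta (2008) use one slack variable per position, to define a different objective. Splitting a score among overlapping sets is the idea of dual decomposition (Sontag et al., 2008; Meshi et al., 2010). Confining hard inference to a small region is familiar from work on persistency (Hammer et al., 1984; Savchynskyy et al., 2013; Lang et al., 2019). The passage from a local to a global condition by convexity is due to Samdani & Roth.

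Sec. 2 fixes notation and Sec. 3 reviews GL and DecL. Sec. 4 defines DecL-LS and Sec. 5 states our results. Full proofs are in the supplement.

## 2. Problem Setting

An input $\mathbf x$ is mapped to an output $\mathbf y\in\mathcal Y\subseteq\{0,1\}^n$ by maximizing a score $\mathbf w\cdot\phi(\mathbf x,\mathbf y)$, where $\mathbf w\in\mathbb R^d$. We are given examples $(\mathbf x^j,\mathbf y^j)$, $j=1,\dots,m$, and a loss $\Delta\ge0$ with $\Delta(\mathbf y,\mathbf y)=0$.

**Flips:** For $A\subseteq[n]$, let $\mathbf y^j\oplus A$ be the gold output with the variables in $A$ flipped. Put $\psi_j(A)=\phi(\mathbf x^j,\mathbf y^j\oplus A)-\phi(\mathbf x^j,\mathbf y^j)$ and

$$g_j(A;\mathbf w)=\mathbf w\cdot\psi_j(A)+\Delta(\mathbf y^j,\mathbf y^j\oplus A),$$

with $g_j=-\infty$ if $\mathbf y^j\oplus A\notin\mathcal Y$. Thus $g_j(\emptyset;\mathbf w)=0$, and a positive value is a margin violation. We drop $j$ and $\mathbf w$ when they are fixed.

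**Interactions:** Fix a graph $G=([n],E)$. Two sets are *separated* if they are disjoint and no edge joins them. We require, for all $j$ and $\mathbf w$,

$$g_j(A\cup B;\mathbf w)=g_j(A;\mathbf w)+g_j(B;\mathbf w)\quad\text{whenever }A,B\text{ are separated}.\tag{1}$$

The *pieces* of $A$ are the connected components of the subgraph it induces. We consider two classes of models.

- **General scores with constraints:** Eq. (1) holds if the features and the loss are sums of terms on cliques of $G$, and each constraint involves a clique. The complete graph satisfies (1) for every model and loss.

- **Pairwise Markov Networks:** Here $\mathcal Y=\{0,1\}^n$, the score is a sum of node and edge potentials on $G$, and $\Delta$ is a sum over the flipped variables, as for the Hamming and perceptron losses. Then
$$g_j(A;\mathbf w)=\sum_{v\in A}a^j_v(\mathbf w)+\sum_{uv\in E:\ u,v\in A}J^j_{uv}(\mathbf w).\tag{2}$$
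The coefficient $J^j_{uv}$ is positive when the gold labels agree with the preference of the edge potential, and negative when they oppose it. We write $\kappa\ge1$ for a bound on the degree of $G$.

## 3. Structured Learning: Global and Decomposed

**Global Learning** For $\lambda\ge0$, GL minimizes

$$F(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\sum_j l_j(\mathbf w),\qquad l_j(\mathbf w)=\max_A g_j(A;\mathbf w).\tag{3}$$

Let $F^*$ be the minimum and $W^*$ the set of minimizers, which is nonempty, closed and convex. A set attaining $l_j(\mathbf w)$ is *active* at $\mathbf w$. The *separable case* analyzed by Samdani & Roth is $\lambda=0$ and $F^*=0$.

**Decomposed Learning** A decomposition $\mathcal S^j$ is a nonempty family of subsets of $[n]$. A set is *covered* if it lies inside a member of $\mathcal S^j$. DecL replaces $l_j$ by $l_j^{dec}=\max\{g_j(A):A\text{ covered}\}$.

With Hamming loss and sets of size at most $k$, the DecL objective at $\mathbf w=\mathbf 0$ is at most $mk$. DecL can therefore have optimal value $F^*$ only if

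$$k\ge F^*/m.\tag{4}$$

Its weights go wrong as well. Take one example with gold label $\mathbf 0$, $\phi(\mathbf x,\mathbf y)=-\mathbf y$ and $\lambda=2$. GL returns $\frac12\mathbf 1$. DecL returns half a convex combination of indicator vectors of covered sets, so it agrees with GL only if $[n]$ itself is covered. This happens although the variables do not interact at all.

## 4. Decomposed Learning with Local Slack (DecL-LS)

Adding up the losses of the sets in $\mathcal S^j$ would repair this example. But we do not know in advance where violations will occur, so the sets must overlap, and a sum would count some violations many times. We let the learner distribute each violation among the sets that it meets.

**Definition 1.** *A **slack function** on $s\subseteq[n]$ is a map $h_s:2^s\to\mathbb R_{\ge0}$ with $h_s(A\cup B)=h_s(A)+h_s(B)$ for all separated $A,B\subseteq s$.*

The local-slack loss is a minimum over slack functions:

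$$l^{ls}_j(\mathbf w)=\min\Big\{\sum_{s\in\mathcal S^j}\max_{A\subseteq s}h_s(A)\ :\ g_j(A;\mathbf w)\le\sum_{s\in\mathcal S^j}h_s(A\cap s)\ \text{ for all covered }A\Big\}.\tag{5}$$

This linear program is feasible, since $h_s(A)=c|A|$ works for large $c$. DecL-LS minimizes $F^{ls}=\frac\lambda2\|\mathbf w\|^2+\sum_jl_j^{ls}$.

Jointly in $\mathbf w$ and the $h_s$, this is a convex quadratic program of size polynomial in $d$ and $\sum_j\sum_{s\in\mathcal S^j}2^{|s|}$. For rational data it can be solved exactly in time polynomial in its encoding length (Kozlov et al., 1980). It involves only the outputs that DecL inspects.

If the sets are disjoint, $h_s(A)=\max_{B\subseteq A}g_j(B)$ is optimal, and $l_j^{ls}=\sum_s\max_{A\subseteq s}g_j(A)$. The inference required is then exactly that of DecL.

## 5. Theoretical Analysis

We make no separability assumption, and we extend the earlier notion of exactness accordingly.

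**Exactness:** A learning method is *exact* if its objective has minimum value $F^*$ and its set of minimizers is $W^*$.

**Observation 1 (Same zeros).** *$l_j^{ls}(\mathbf w)=0$ if and only if $l_j^{dec}(\mathbf w)=0$, because zero cost forces every $h_s$ to vanish. Hence, in the separable case, DecL-LS is exact precisely when DecL is.*

Our conditions involve two objects. The first is the loss over all outputs that can be assembled from covered pieces:

$$\bar l_j(\mathbf w)=\max\{g_j(A;\mathbf w):\text{every piece of }A\text{ is covered}\},\qquad \bar F=\frac\lambda2\|\mathbf w\|^2+\sum_j\bar l_j .$$

It is used only in the analysis. The second records where the violations are.

**Definition 2.** *A nonempty set $A$ is **irreducible** at $\mathbf w$ if $g_j(A;\mathbf w)>g_j(B;\mathbf w)$ for all $B\subsetneq A$. The **core** $X_j(\mathbf w)$ is the union of the irreducible sets.*

The core is empty exactly when $\mathbf w$ satisfies all margin constraints of example $j$. Let $B(\mathbf w,\epsilon)$ denote the closed ball of radius $\epsilon$ around $\mathbf w$.

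**Theorem 1.** *For any data, model, loss and $\lambda\ge0$, DecL-LS is exact if the following hold for every $\mathbf w\in W^*$.*

*(C1) For some $\epsilon>0$, every $\mathbf w'\in B(\mathbf w,\epsilon)$ has $\bar F(\mathbf w')\ge F^*$, with strict inequality if $\mathbf w'\notin W^*$.*

*(C2) For every $j$, each piece of $X_j(\mathbf w)$ is covered.*

In the separable case (C2) is vacuous. The hypothesis of Samdani & Roth's Theorem 1 is that, near $W^*$, any example with a violation has a covered violation. This implies (C1), since $\bar l_j\ge l_j^{dec}$. By Observation 1, their theorem for decompositions is thus the special case of ours in which all cores are empty.

The following version is easier to apply.

**Corollary 1.** *DecL-LS is exact if, for every $\mathbf w\in W^*$ and every $j$, all pieces of the core and all pieces of the active sets are covered.*

### 5.1. Exactness for Pairwise Markov Networks

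Let $E^j(\mathbf w)=\{uv\in E:J^j_{uv}(\mathbf w)\ge0\}$, and call the connected components of $([n],E^j(\mathbf w))$ *blocks*. Samdani & Roth assume that the signs of the $J^j_{uv}$ are strict, known, and constant on $W^*$. The blocks are then their decomposition $\mathcal S_{pair}$.

We restore a deleted edge only if both of its endpoints are in the core. Let $\mathcal S^j_{core}(\mathbf w)$ be the set of connected components of the graph on $[n]$ with edges

$$E^j(\mathbf w)\ \cup\ \{uv\in E:u,v\in X_j(\mathbf w)\}.\tag{6}$$

Finding this partition needs no global inference, because the core is the union of the irreducible sets that lie inside blocks (Lemma 3).

**Theorem 2.** *For any PMN, any data and any $\lambda\ge0$, DecL-LS is exact if every set of $\mathcal S^j_{core}(\mathbf w)$ is covered, for all $j$ and all $\mathbf w\in W^*$.*

Under the earlier assumptions, $\mathcal S_{core}=\mathcal S_{pair}$, and we recover their Theorem 2 for additive losses. Their theorem also allows subadditive losses. That case carries over by Observation 1, but it has no efficient extension beyond the separable case (Theorem 4(c)).

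For example, take a chain whose potentials all prefer equal labels, with gold output $0001100$. The blocks are $\{1,2,3\}$, $\{4,5\}$ and $\{6,7\}$. If the core is $\{1,3,5\}$, these same blocks give exact learning, although the example has violations. If the core is $\{2,5,6\}$, only the last two blocks are merged.

The learner need not know the signs or the core. Let $\mathcal C_k$ consist of the maximal sets among the connected sets of at most $k$ nodes. Define $\mathcal S^j_{tie}(\mathbf w)$ as in (6), with the core replaced by the union $X^+_j(\mathbf w)$ of all sets $A$ inside a block that satisfy $g_j(A)\ge g_j(B)$ for every $B\subseteq A$.

> **Algorithm 1** Certified DecL-LS for PMNs
>
> 1. **for** $k=1,\dots,n$ **do**
> 2. &emsp;$\mathbf w\leftarrow$ the DecL-LS solution with $\mathcal S^j=\mathcal C_k$ for all $j$
> 3. &emsp;**if** all sets of all $\mathcal S^j_{tie}(\mathbf w)$ have at most $k$ nodes, **return** $\mathbf w$

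**Corollary 2.** *For any data and $\lambda>0$, Alg. 1 returns the GL solution $\hat{\mathbf w}$. Its running time on rational data is $(2\kappa)^{O(k^*)}$ times a polynomial in the input length, where $k^*$ is the largest size of a set in any $\mathcal S^j_{tie}(\hat{\mathbf w})$.*

We can also say how the unmodified DecL behaves without separability.

**Proposition 1.** *Consider a PMN with Hamming loss and $\lambda>0$. There are numbers $u_j\ge0$ with $\sum_ju_j\le2F^*$ such that DecL is exact whenever, for each $j$, every union of at most $(\kappa+1)\lfloor u_j\rfloor+1$ blocks at $\hat{\mathbf w}$ is covered.*

In particular, the blocks alone suffice when $F^*<1/2$. For bounded degree and block size, the average set size in Proposition 1 is $O(1+F^*/m)$, matching (4). So DecL needs sets that grow with the total loss of an example, while DecL-LS needs only to cover the largest merged cluster.

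### 5.2. Exactness under Random Inputs

We now bound the clusters in terms of the training objective. Fix $G$, the gold outputs, and edge sets $E^j\subseteq E$. Suppose the resulting blocks, $M$ in all over the $m$ examples, have at most $b$ nodes each.

The inputs are random. The *profile* of block $c$ in example $j$ is the set of affine functions $g_j(A;\cdot)$, $A\subseteq c$.

**Assumption 1:** The blocks are divided into types, each containing at least $\rho M$ blocks. The joint distribution of the profiles is unchanged by permuting blocks within types.

This holds in the usual emission model. There the node inputs are independent with a law depending only on the node's gold label, edge features ignore the input, and weights are shared across positions. A type is the labeled pattern of a block with its incident edges, and each pattern that occurs must be frequent. The emission laws are arbitrary.

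**Theorem 3.** *Consider a PMN with Hamming loss under Assumption 1. For $\delta\in(0,1)$, let*

$$r=60b\kappa,\qquad t=\big\lceil d\log_2(2^br)+\log_2(2M/\delta)\big\rceil .$$

*With probability at least $1-\delta$, the following holds for every $\lambda\ge0$. If $E^j(\mathbf w)=E^j$ for all $j$ and all $\mathbf w\in W^*$, and*

$$F^*\le\frac{\rho M}{4r(\kappa+1)},\tag{7}$$

*then DecL-LS with $\mathcal S^j=\mathcal C_{bt}$ is exact. For fixed $b$ and $\kappa$, its program has size $2^{O(d)}(mn/\delta)^{O(1)}$.*

The sign condition is the one used by Samdani & Roth, and (7) replaces their $F^*=0$. Since $M\ge mn/b$, for fixed $b,\kappa,\rho$ it allows a constant loss per variable. When $F^*=\Theta(mn)$, DecL needs sets of size $\Omega(n)$ by (4), while Theorem 3 uses size $O(d+\log(mn/\delta))$.

This regime does occur. Take $d=1$, $\lambda=0$, gold outputs $\mathbf 0$, and $\phi=-\sum_vx_vy_v-\sum_{uv\in E}y_uy_v$. Let each $x_v$ independently be $-1$ with a small constant probability and $+1$ otherwise, and let $N$ count the negative inputs.

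Then $F(1)\le2N$, while $F(w)\ge mn-N$ for $w\le0$. For $w>0$, flipping an independent set of negative nodes gives $F(w)\ge N/(\kappa+1)$. So, with probability tending to one as $mn$ grows, $W^*\subset(0,\infty)$, the blocks are singletons, (7) holds with $\rho=1$, and $F^*=\Theta(mn)$.

### 5.3. Limits of Exactness

The last theorem shows that three restrictions in our results are needed: the merged sets, condition (C2), and additivity of the loss.

**Theorem 4.**

*(a) Fix a graph, a gold output, and a strict sign for each $J_{uv}$. Let $C$ be any connected union of the resulting blocks. There is a one-example PMN data set, with Hamming loss and $\lambda=1$, whose GL solution has these signs and has $C\in\mathcal S_{core}$. On it, neither DecL nor DecL-LS returns the GL solution unless $C$ is covered.*

*(b) Computing the GL solution is NP-hard for PMNs of degree three with $d=1$ and $\lambda>0$, even if the blocks are singletons and (C1) holds for the decomposition into singletons.*

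*(c) For subadditive losses, deterministically computing the GL solution can require $2^n-2$ evaluations of $\Delta$, even with only singleton scores.*

## 6. Conclusion

Separability is not needed for decomposed learning to be exact. With local slack, the neighborhoods of DecL yield the soft-margin GL solution once they also cover the connected clusters of violations. For PMNs these clusters can be found block by block, and under random inputs they stay small at a constant noise rate.

Our results are theoretical and the constants are not optimized. The PMN results concern binary labels, and Theorem 3 gives polynomial time only when $d=O(\log mn)$. We do not know how far the dependence on $d$ can be reduced.

## Supplement: Proofs

### A. General results

**Lemma 1.** *$\bar l_j\le l_j^{ls}$ at every $\mathbf w$.*

*Proof.* Let $(h_s)$ be feasible in (5), and let $A$ have covered pieces $P_1,\dots,P_p$. For each $s$, the sets $P_i\cap s$ are pairwise separated. By (1) and Definition 1,

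$$g(A)=\sum_ig(P_i)\le\sum_i\sum_sh_s(P_i\cap s)=\sum_sh_s(A\cap s)\le\sum_s\max h_s.\qquad\square$$

**Lemma 2.** *If every piece of $X_j(\mathbf w)$ is covered, then $l^{ls}_j(\mathbf w)=\bar l_j(\mathbf w)$.*

*Proof.* For each piece $C$ of the core, put $h^C(A)=\max_{B\subseteq A\cap C}g(B)$. This function is nonnegative, and by (1) it is additive on separated sets. Assign each $C$ to one set $s\in\mathcal S^j$ containing it. Let $h_s$ be the sum of the $h^C$ assigned to $s$, which is a slack function.

To check feasibility, take any $A$, and let $B$ be an inclusion-minimal maximizer of $g$ among the subsets of $A$. Then $B$ is empty or irreducible, so it lies in the core. Hence

$$g(A)\le g(B)=\sum_Cg(B\cap C)\le\sum_Ch^C(A)=\sum_sh_s(A\cap s).$$

For the cost, let $B_C$ maximize $g$ among the subsets of $C$. The cost is at most $\sum_Cg(B_C)=g(\bigcup_CB_C)$. Each piece of $\bigcup_CB_C$ lies in some $C$ and is therefore covered, so the cost is at most $\bar l_j(\mathbf w)$. Lemma 1 gives the reverse inequality. $\square$

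**Proof of Theorem 1.** Since $\bar F\le F$, (C1) shows that each point of $W^*$ is a local minimizer of $\bar F$ with value $F^*$. By convexity, $\bar F\ge F^*$ everywhere.

Suppose $\bar F(\mathbf v)=F^*$ for some $\mathbf v\notin W^*$, and let $\mathbf w$ be the point of $W^*$ nearest to $\mathbf v$. The open segment between them avoids $W^*$, and $\bar F\le F^*$ on it by convexity. This contradicts (C1) at $\mathbf w$.

Thus $F^{ls}\ge\bar F>F^*$ outside $W^*$, by Lemma 1. On $W^*$, (C2) and Lemma 2 give $F^{ls}=\bar F=F^*$. $\square$

**Proof of Corollary 1.** There are finitely many sets $A$. Hence, for $\mathbf w'$ close enough to $\mathbf w$, every set active at $\mathbf w'$ is active at $\mathbf w$, and so has covered pieces. Thus $\bar F=F$ near $\mathbf w$, which gives (C1). Condition (C2) is assumed. $\square$

### B. Pairwise Markov Networks

Call an edge *crossing* if it joins two different blocks. Every crossing edge has $J_{uv}<0$.

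**Lemma 3.** *At any $\mathbf w$:*

*(i) the core is the union of the irreducible sets contained in blocks;*

*(ii) each piece of the core, and each piece of an active set, lies in a set of $\mathcal S^j_{core}(\mathbf w)$.*

*Proof.* Take a set $A$ and a block $c$. Let $B$ be an inclusion-minimal maximizer of $g$ among the subsets of $A\cap c$, so that $B$ is empty or irreducible. By (2),

$$g(A)-g\big((A\setminus c)\cup B\big)=\big[g(A\cap c)-g(B)\big]+\sum_{\substack{uv\in E\\ u\in(A\cap c)\setminus B,\ v\in A\setminus c}}J_{uv}.\tag{8}$$

The bracket is nonpositive and each term of the sum is negative.

If $A$ is irreducible, (8) forces $B=A\cap c$. So $A$ meets every block in an empty or irreducible set, which proves (i).

If $A$ is active, the left side of (8) is nonnegative, so the sum is empty. Every node of $A\cap c$ with a neighbor in $A\setminus c$ therefore lies in $B$, and hence in the core. As $c$ is arbitrary, each crossing edge inside $A$ has both endpoints in the core. The same is trivially true of crossing edges inside the core. Every edge inside $A$, or inside the core, thus has its endpoints in one set of $\mathcal S^j_{core}(\mathbf w)$. This proves (ii). $\square$

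**Proof of Theorem 2.** Combine Lemma 3(ii) with Corollary 1. $\square$

We use the following counting bound (Borgs et al., 2013): in a graph of degree at most $\kappa$, each vertex lies in at most $(e\kappa)^{k-1}$ connected sets of size $k$. In particular, $|\mathcal C_k|\le nk(e\kappa)^k$.

**Proof of Corollary 2.** Suppose the test succeeds at $\mathbf w$. Strict inequalities between the finitely many affine functions involved persist near $\mathbf w$. So all nearby $\mathbf w'$ satisfy $E^j(\mathbf w')\subseteq E^j(\mathbf w)$ and, by Lemma 3(i), $X_j(\mathbf w')\subseteq X_j^+(\mathbf w)$.

The sets of $\mathcal S^j_{core}(\mathbf w')$ are therefore connected sets of at most $k$ nodes, and are covered. Lemmas 2 and 3(ii) give $l_j^{ls}=\bar l_j=l_j$ at $\mathbf w'$. Hence $F=F^{ls}$ near $\mathbf w$. So $\mathbf w$ is a local, and thus global, minimizer of $F$.

If round $k^*$ is reached, Theorem 2 applies, because $X_j\subseteq X_j^+$. The solution is then $\hat{\mathbf w}$ and the test succeeds.

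The test can reject at once if a block has more than $k$ nodes, and otherwise it enumerates subsets of blocks. The running time follows from the bound on $|\mathcal C_k|$. $\square$

Call a block $c$ *violated* at $\mathbf w$ if $g_j(A;\mathbf w)>0$ for some $A\subseteq c$.

**Lemma 4.** *For Hamming loss and $\mathbf w\in W^*$, there are distributions $\alpha_j$ on the active sets such that*

$$\lambda\mathbf w+\sum_j\mathbb E_{\alpha_j}\psi_j(A)=\mathbf 0,\qquad\sum_j\mathbb E_{\alpha_j}|A|\le2F^*.\tag{9}$$

*Moreover, at most $2(\kappa+1)F^*$ blocks are violated at $\mathbf w$, over all examples.*

*Proof.* The equation says that $\mathbf 0$ is a subgradient of $F$ at $\mathbf w$. Take its inner product with $\mathbf w$, and use $\mathbf w\cdot\psi_j(A)=l_j(\mathbf w)-|A|$ for active $A$. This gives

$$\sum_j\mathbb E_{\alpha_j}|A|=\lambda\|\mathbf w\|^2+\sum_jl_j(\mathbf w)\le2F^*.$$

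An active set $A$ cannot be separated from a violated block, since adding a violating subset of that block would increase $g$. So example $j$ has at most $(\kappa+1)|A|$ violated blocks. Average over $\alpha_j$ and sum over $j$. $\square$

**Proof of Proposition 1.** Take $\alpha_j$ from Lemma 4 and put $u_j=\mathbb E_{\alpha_j}|A|$. Let $\beta(A)$ be the number of blocks that $A$ meets. Among the distributions on active sets with the same means of $\psi_j(A)$ and $|A|$, choose one minimizing $\mathbb E\,\beta(A)^2$. Its support contains a set $B$ with $|B|\le\lfloor u_j\rfloor$.

Suppose the support also contains $A$ with $\beta(A)\ge(\kappa+1)|B|+2$. Then some block $c$ meets $A$ and is separated from $B$. With $P=A\cap c$, Eq. (2) gives

$$g(A\setminus P)+g(B\cup P)\ge g(A)+g(B),$$

with strict inequality unless $P$ is separated from $A\setminus P$. Since $A$ and $B$ are active, equality holds and both new sets are active.

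Now move a small equal mass from $A$ to $A\setminus P$ and from $B$ to $B\cup P$. Both means are preserved, by the separations just noted. But $\mathbb E\,\beta^2$ decreases, because $\beta(A)\ge\beta(B)+2$. This is a contradiction.

The chosen distributions are therefore supported on covered sets. So the DecL objective equals $F^*$ at $\hat{\mathbf w}$, and by (9) it has subgradient $\mathbf 0$ there. It is strictly convex, so $\hat{\mathbf w}$ is its only minimizer. $\square$

### C. Random inputs

The solution depends on all the inputs, so blocks are not violated independently. We therefore treat all $\mathbf w$ at once, using the double-sampling method of Vapnik & Chervonenkis (1971) and Haussler & Welzl (1987).

We need one standard fact. For $N\ge d$ affine functions on $\mathbb R^d$, the set of those positive at $\mathbf w$ takes at most $(eN/d)^d$ values as $\mathbf w$ varies. Indeed, this family has VC dimension at most $d$ (Wenocur & Dudley, 1981), and Sauer's lemma applies.

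**Lemma 5.** *Call $\mathbf w$ light if it violates at most $\rho M/(2r)$ of the fixed blocks of Sec. 5.2. For any $t$ distinct blocks, with $t\ge d$, the probability that some light $\mathbf w$ violates all of them is at most $2(2^br)^d(4e/r)^t$.*

*Proof.* We may assume $t\le\rho M/(2r)$, as otherwise the event is impossible. By Assumption 1, we may fix the profiles of each type and place them on that type's blocks in uniformly random order. Lightness does not depend on the placement.

The profiles on our $t$ blocks are drawn without replacement from types of size at least $2t$. Each outcome is thus at most $2^t$ times as likely as under independent uniform draws $Z_1,\dots,Z_t$ from the same types. Let $q$ be the probability that some light $\mathbf w$ violates all the $Z_i$.

Extend each $Z_i$ to a row of $r$ independent draws from its type, with $Z_i$ first. When a light $\mathbf w$ violating the first column exists, choose one as a function of that column. It violates each remaining entry with probability at most $1/(2r)$. By Markov's inequality, with probability at least $1/2$ it violates at most $t$ of them. So, with probability at least $q/2$:

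$(*)$ some $\mathbf w$ violates the whole first column and at most $2t$ entries in all.

Shuffling each row independently does not change the distribution of the array, so fix the array and shuffle it. The array involves at most $2^brt$ affine functions. The set of violated entries therefore takes at most

$$(e2^brt/d)^d\le(2^br)^de^t$$

values. Consider one such set, with $n_i$ entries in row $i$ and $\sum_in_i\le2t$. It contains the first column with probability $\prod_i(n_i/r)\le(2/r)^t$.

Hence $q/2\le\Pr(*)\le(2^br)^d(2e/r)^t$. Multiplying the resulting bound on $q$ by $2^t$ proves the lemma. $\square$

**Proof of Theorem 3.** Call two blocks of the same example adjacent if an edge of $G$ joins them. This graph on blocks has degree at most $b\kappa$, so it has at most $M(eb\kappa)^t$ connected sets of size $t$. By Lemma 5, the probability that some light $\mathbf w$ violates all blocks of one such set is at most

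$$2M(2^br)^d\,(4e^2b\kappa/r)^t\le2M(2^br)^d\,2^{-t}\le\delta .$$

Suppose this event fails and the hypotheses hold for some $\lambda$. By Lemma 4 and (7), every $\mathbf w\in W^*$ is light.

By Lemma 3(i), a set of $\mathcal S^j_{core}(\mathbf w)$ is either a single block or a connected union of violated blocks. In the second case it consists of fewer than $t$ blocks. In both cases it is connected and has at most $bt$ nodes, so $\mathcal C_{bt}$ covers it. Theorem 2 now gives exactness, and the size bound follows from $|\mathcal C_k|\le nk(e\kappa)^k$. $\square$

### D. Lower bounds

**Proof of Theorem 4(a).** Let $\sigma_{uv}\in\{\pm1\}$ be the prescribed signs, and put

$$\theta(A)=\tfrac12|A\cap C|-|A\setminus C|+\eta\sum_{uv\in E:\ u,v\in A}\sigma_{uv}.$$

For small $\eta>0$, the function $\theta$ has four properties:

- $C$ is its unique maximizer;
- it is positive on each singleton of $C$;
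- it is negative on nonempty sets disjoint from $C$;
- its edge coefficients have the prescribed signs.

Also $\gamma=|C|-\theta(C)>0$. Let $\chi(A)$ be the indicator vector of the nodes and edges contained in $A$. Define PMN features by

$$\psi(A)=\big((|A|-\theta(A))/\sqrt\gamma,\ \ \varepsilon\chi(A)\big).$$

At $\hat{\mathbf w}=-\psi(C)$ we have $g(A)=\theta(A)-\varepsilon^2\chi(C)\cdot\chi(A)$. For small $\varepsilon>0$ this function retains the four properties. Then $\nabla F(\hat{\mathbf w})=\hat{\mathbf w}+\psi(C)=\mathbf 0$, so $\hat{\mathbf w}$ is the GL solution. By Lemma 3(i) its core is $C$, and so $C\in\mathcal S_{core}$.

In both DecL and DecL-LS, written as quadratic programs, $\mathbf w$ occurs only in the regularizer and in the constraints for covered sets. By the KKT conditions, each method returns $-\sum_A\alpha_A\psi(A)$, where $\alpha\ge0$ is supported on covered sets. If this equals $\hat{\mathbf w}$, then $\chi(C)=\sum_A\alpha_A\chi(A)$.

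For an edge $uv$ inside $C$, the quantity $\chi_u+\chi_v-2\chi_{uv}$ is zero at $C$. At any other set it is one if the set contains exactly one of $u,v$, and zero otherwise. So each $A$ with $\alpha_A>0$ contains both endpoints or neither. Since $C$ is connected, each such $A$ contains all of $C$ or none of it. At least one of them meets $C$, so $C$ is covered. $\square$

**Proof of Theorem 4(b).** Take one example with gold output $\mathbf 0$, Hamming loss and $\lambda=2n$. Let $\psi(A)=-|A|-2n\,e(A)$, where $e(A)$ counts the edges inside $A$. Then

$$g(A;w)=(1-w)|A|-2nw\,e(A).$$

For $1/(2n+1)<w<1$, removing an endpoint of an edge inside $A$ increases $g$. The active sets are therefore the maximum independent sets, of size $a$ say, and $F(w)=nw^2+(1-w)a$.

The stationary point $a/(2n)$ lies in this interval, so it is the GL solution. The blocks and the pieces of the active sets are singletons, so (C1) holds as in the proof of Corollary 1. The solution reveals $a$, which is NP-hard to compute in graphs of degree at most three (Garey et al., 1976). $\square$

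**Proof of Theorem 4(c).** Fix a hidden nonempty set $A^\circ$. For distinct outputs, let $\Delta$ be $2$ if they differ exactly on $A^\circ$, and $1$ otherwise. Since its nonzero values lie in $\{1,2\}$, this loss is subadditive in the sense of Samdani & Roth: the loss of flipping $A\cup B$ is at most the sum of the losses of flipping $A$ and flipping $B$.

Take gold output $\mathbf 0$, $\phi(\mathbf x,\mathbf y)=\mathbf y$ and $\lambda=2n$. At $\mathbf w=-\mathbf 1_{A^\circ}/(2n)$ we have $g(A^\circ)\ge3/2$, and $g(A)\le1$ for every other $A$. So the gradient of $F$ vanishes there, and the GL solution reveals $A^\circ$. An evaluation of $\Delta$ that returns $1$ excludes only one of the $2^n-1$ candidates. $\square$

## References

Besides the works below, the proofs use only standard convex analysis.

- Bodur, M., Chan, T. C. Y., and Zhu, I. Y. Inverse mixed integer optimization: Polyhedral insights and trust region methods. *INFORMS J. Computing*, 2022.
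- Borgs, C., Chayes, J., Kahn, J., and Lovász, L. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*, 2013.
- Finley, T. and Joachims, T. Training structural SVMs when exact inference is intractable. *ICML*, 2008.
- Garey, M. R., Johnson, D. S., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.
- Hammer, P. L., Hansen, P., and Simeone, B. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 1984.
- Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. and Math. Physics*, 1980.
- Kulesza, A. and Pereira, F. Structured learning with approximate inference. *NIPS*, 2008.
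- Lang, H., Sontag, D., and Vijayaraghavan, A. Block stability for MAP inference. *AISTATS*, 2019.
- Meshi, O., Sontag, D., Jaakkola, T., and Globerson, A. Learning efficiently with approximate inference via dual losses. *ICML*, 2010.
- Meshi, O., Mahdavi, M., Weller, A., and Sontag, D. Train and test tightness of LP relaxations in structured prediction. *ICML*, 2016.
- Samdani, R. and Roth, D. Efficient decomposed learning for structured prediction. *ICML*, 2012.
- Sarawagi, S. and Gupta, R. Accurate max-margin training for structured output spaces. *ICML*, 2008.
- Savchynskyy, B., Kappes, J. H., Swoboda, P., and Schnörr, C. Global MAP-optimality by shrinking the combinatorial search area with convex relaxation. *NIPS*, 2013.
- Sontag, D., Meltzer, T., Globerson, A., Jaakkola, T., and Weiss, Y. Tightening LP relaxations for MAP using message passing. *UAI*, 2008.
- Sontag, D., Meshi, O., Jaakkola, T., and Globerson, A. More data means less inference: A pseudo-max approach to structured learning. *NIPS*, 2010.
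- Taskar, B., Guestrin, C., and Koller, D. Max-margin Markov networks. *NIPS*, 2003.
- Tsochantaridis, I., Hofmann, T., Joachims, T., and Altun, Y. Support vector machine learning for interdependent and structured output spaces. *ICML*, 2004.
- Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 1971.
- Vivier-Ardisson, G., Demonet, L., Parmentier, A., and Blondel, M. Regularized large neighborhood search. arXiv:2606.02294, 2026.
- Wenocur, R. S. and Dudley, R. M. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 1981.
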